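# Saturation of Kernel Cubature on Randomly Shifted Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel cubature equips a lattice rule with the weights that are optimal in the unanchored Sobolev space of first-order mixed smoothness. In one dimension this doubles the convergence rate, and in higher dimensions rates between 1.6 and 1.7 have been observed. We study the asymptotic error for a fixed smooth integrand. In dimension two we find its leading term explicitly. For lattices with Zaremba index $n^{1-o(1)}$, the root-mean-square error under a random shift is $n^{-3/2+o(1)}$ unless the integrand satisfies a symmetry condition on the boundary, which already fails for $x_1^2x_2$. Without the shift, the error on these two-dimensional lattices is at most $n^{-7/4+o(1)}$. In every fixed dimension $s\ge3$, and for all but a vanishing fraction of generating vectors, the rate under a random shift is again exactly $3/2$ whenever a bivariate marginal violates the condition. The results apply to the exact solution of the elliptic PDE problem for which the faster rates were observed.

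## 1 Introduction

Integrals $If=\int_{[0,1]^s}f(x)\,\mathrm dx$, such as the expected values that arise in uncertainty quantification, are often approximated by randomly shifted rank-1 lattice rules. With $n$ well-chosen points and equal weights, these rules converge almost linearly in the unanchored Sobolev space $\mathcal H$ of first-order mixed smoothness [3].

Kaarnioja, Klebanov, Schillings and Suzuki [5] keep the points and use the weights that minimize the worst-case error in $\mathcal H$. They call the resulting rule $Q^*$ *kernel cubature*. The worst-case error hardly changes, but the error for an individual smooth integrand drops markedly. For $s=1$ and unshifted points they prove the bound $O(n^{-2})$. For an elliptic PDE with $s=5,20,100$ parameters and randomly shifted lattices they measure rates between 1.6 and 1.7. They leave the rate in higher dimensions open.

We ask how fast $Q^*f$ converges for one fixed integrand $f$, which may be as smooth as we like. Fooling functions cannot answer this question. They depend on $n$ and give bounds valid for all weights, whereas a given polynomial is integrated exactly by suitable weights. One has to find out what the particular weights of $Q^*$ do.

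The mechanism is easiest to see for $s=2$. If $h$ belongs to the dual lattice $L$, then the waves $e^{2\pi ih_1x_1}$ and $e^{-2\pi ih_2x_2}$ agree at the nodes up to a constant phase. Their difference, multiplied by any envelope, therefore vanishes at the nodes. We show that such functions carry the leading part of the error, and that the envelope selected by the kernel is a hyperbolic sine. For $f=x_1^2x_2$ and unit coordinate weights, the outcome is

$$
If-Q^*f=\frac1{2\pi^3}\sum_{h\in L,\ h_1h_2\ne0}\frac{\tanh\big(h_2/(2h_1)\big)}{h_1h_2^2}\,\sin(2\pi h\cdot\Delta)+O(n^\varepsilon\rho^{-7/4}),\tag{1}
$$

where $\Delta$ is the shift and $\rho$ is the Zaremba index. Dual vectors of length about $\sqrt n$ contribute terms of size $n^{-3/2}$, and all of these terms disappear when $\Delta=0$.

Differences of two aliased waves are a classical source of worst-case lower bounds for periodic approximation on lattices; see Byrenheid, Kämmerer, Ullrich and Volkmer [1], and the account in [2] of the argument of Smolyak and Korobov. Our splitting of the error into multilinear, periodic and mixed parts follows that of Nuyens and Cools [7] for vertex modified lattice rules. Rate doubling for kernel interpolation, and its dependence on boundary conditions, is studied in [6, 8, 9], and we use the duality argument of those papers. Wenzel [10] proves saturation theorems for $L_2$ approximation with isotropic Sobolev kernels on quasi-uniform points. None of these works determines the error of $Q^*$ for a fixed non-periodic integrand when $s\ge2$.

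**Contributions.** The dimension and the coordinate weights are arbitrary but fixed, and $f\in C^{2s}$. A sequence of lattices is *good* if $\rho=n^{1-o(1)}$.

1. For $s=2$ we prove a formula of the type (1) for every $f$, every lattice and every shift (Theorem 1).
2. For good lattices with $s=2$, we characterize the integrands whose root-mean-square error is $n^{-3/2+o(1)}$. For all other integrands, and for every integrand when $\Delta=0$, the error is at most $n^{-7/4+o(1)}$. Random shifting thus lowers the convergence rate. Moreover, no sequence of randomly shifted two-dimensional lattices, good or not, has a rate above $12/7$ on all cubic polynomials (Corollary 1).
3. For $s\ge3$ we prove that the rate under a random shift is exactly $3/2$ if some bivariate marginal of $f$ is of the first kind. This requires a non-resonance condition on the lattice, which holds for all but a vanishing fraction of generating vectors (Lemma 2 and Theorem 2).
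4. We verify the condition on $f$ for the PDE problem of [5], solved exactly, in every truncation dimension $s\ge2$ (Corollary 2).

**Outline.** Section 2 fixes the notation and collects elementary estimates. Section 3 contains the main results and their proofs. Section 4 treats the PDE problem, and Section 5 lists the questions that remain.

## 2 Preliminaries and Notation

Let $s\ge2$ and $D=[0,1]^s$. An integrand $f$ is called *smooth* if it is real and belongs to $C^{2s}(D)$. Auxiliary functions may be complex. We write

$$
e_k(x)=e^{2\pi ik\cdot x},\qquad |k|=\max_j|k_j|,\qquad r(k)=\prod_j\max(1,|k_j|),\qquad B(x)=x-\tfrac12 .
$$

The notation $X\lesssim Y$ means $|X|\le CY$. Both $X\lessapprox Y$ and $X=\tilde O(Y)$ mean that $|X|\le C_\varepsilon n^\varepsilon Y$ for every $\varepsilon>0$. Constants may depend on $s$, the coordinate weights and $f$, but never on the shift. They are uniform over all lattices, except in statements about a sequence of lattices, where they may depend on the sequence.

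### 2.1 Lattice Points

Let $n\ge2$, let $z\in\mathbb Z^s$ satisfy $\gcd(z_j,n)=1$ for all $j$, and let $\Delta\in[0,1)^s$. The node set $T$ consists of the fractional parts of $kz/n+\Delta$, $k=0,\dots,n-1$, and $Q$ denotes the equally weighted rule on $T$. The dual lattice and the Zaremba index are

$$
L=\{h\in\mathbb Z^s:h\cdot z\equiv0\bmod n\},\qquad \rho=\min_{h\in L\setminus\{0\}}r(h)\le n .
$$

We write $k\equiv k'$ if $k-k'\in L$. For $h\in L$, the function $e_h$ takes the constant value $c_h=e_h(\Delta)$ on $T$. For $k\in\mathbb Z^s\setminus L$ we have $Qe_k=0$.

A box with side lengths at least one and volume less than $\rho$ contains at most one point of each coset of $L$. By subdivision, a box $\mathcal B$ with side lengths at least one and volume $V$ satisfies

$$
\#\big(\mathcal B\cap(a+L)\big)\lesssim1+V/\rho,\qquad\text{and}\qquad \#\big(\mathcal B\cap L\setminus\{0\}\big)\lesssim V/\rho\ \text{ if }0\in\mathcal B.\tag{2}
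$$

Summation over dyadic boxes gives, for $1\le R\le n$ and $Y\ge1$,

$$
\begin{gathered}
\sum_{h\in L,\ 0<|h|\le2n}\frac1{r(h)}\lessapprox\frac1\rho,\qquad
\sum_{h\in L\setminus\{0\}}\frac1{r(h)^2}\lessapprox\frac1{\rho^2},\\
\sum_{h\in L,\ |h|>R}\frac1{r(h)|h|}\lessapprox\frac1{\rho R},\qquad
\sum_{k\equiv a,\ |k|\le n,\ r(k)\ge Y}\frac1{r(k)}\lessapprox\frac1Y+\frac1\rho .
\end{gathered}\tag{3}
$$

**Definition 1.** Put $\eta=1/(10s)$. A sequence of lattices with $n\to\infty$ is *good* if $\rho=n^{1-o(1)}$. It is *non-resonant* if it is good and, for large $n$, no coset of $L$ contains three distinct points $k$ with $r(k)\le n^{1/2+\eta}$.

The shift-averaged worst-case error of $Q$ is at least a constant times $1/\rho$. Hence every sequence for which this error is $n^{-1+o(1)}$ is good. This includes the Fibonacci lattices and those of the component-by-component construction [3].

### 2.2 The Sobolev Space and Kernel Cubature

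Fix coordinate weights $\gamma_{\mathfrak u}>0$ for $\mathfrak u\subseteq\{1,\dots,s\}$, with $\gamma_\emptyset=1$, and write $\partial_{\mathfrak u}=\prod_{j\in\mathfrak u}\partial_j$. The space $\mathcal H$, denoted by $\mathcal H^1_{s,\gamma}$ in [5], has the inner product

$$
\langle f,g\rangle=\sum_{\mathfrak u}\gamma_{\mathfrak u}^{-1}\int\Big(\int\partial_{\mathfrak u}f\,\mathrm dx_{-\mathfrak u}\Big)\overline{\Big(\int\partial_{\mathfrak u}g\,\mathrm dx_{-\mathfrak u}\Big)}\,\mathrm dx_{\mathfrak u}.
$$

Its norm $\|\cdot\|$ is equivalent to $\sum_{\mathfrak u}\|\partial_{\mathfrak u}\cdot\|_{L_2}$. An orthogonal basis is formed by the functions

$$
\Phi_{a,\mathfrak w}=e_aB_{\mathfrak w},\qquad B_{\mathfrak w}=\prod_{j\in\mathfrak w}B(x_j),\qquad a\in\mathbb Z^s,\quad \mathfrak w\cap\operatorname{supp}a=\emptyset,
$$

and $\|\Phi_{a,\mathfrak w}\|\asymp r(a)$. Integrating by parts once in each variable gives, for smooth $f$ and all $g\in\mathcal H$,

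$$
\langle f,g\rangle\lesssim\|g\|_\infty,\qquad \langle g,\Phi_{a,\mathfrak w}\rangle\lesssim r(a)^2\|g\|_\infty.\tag{4}
$$

Let $\mathcal N=\{u\in\mathcal H:u|_T=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. The kernel interpolant of $f$ is $f-\Pi f$, and $Q^*f$ is its integral [5]. The error of kernel cubature is therefore

$$
E_\Delta(f):=If-Q^*f=I(\Pi f).
$$

We denote its root mean square and its standard deviation, for uniformly distributed $\Delta$, by $\operatorname{rms}(f)\ge\operatorname{sd}(f)$. Expanding $u=\Pi f$ in the basis and using $Qu=0$, we obtain

$$
E_\Delta(f)=-\sum_{\Phi\ne1}d_\Phi\,Q\Phi,\qquad d_\Phi=\frac{\langle u,\Phi\rangle}{\|\Phi\|^2}.\tag{5}
$$

We will often use that $\langle u,g\rangle=\langle f,g\rangle$ for $g\in\mathcal N$.

### 2.3 Aliasing of Non-Periodic Functions

Put $\|G\|_V=\sum_{\mathfrak u}\|\partial_{\mathfrak u}G\|_{L_1}$.

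**Lemma 1.** *For $G,u\in\mathcal H$ and $a,k\in\mathbb Z^s$ we have $I(Ge_k)\lesssim\|G\|_V/r(k)$, $\ \|uG\|_V\lesssim\|u\|\,\|G\|_V$, and*

$$
Q(Ge_a)=\sum_{k\equiv a,\ |k|\le n}c_{a-k}\,I(Ge_k)+\tilde O(\|G\|_V/n).
$$

*Proof.* By the fundamental theorem of calculus, $G$ is a superposition of indicators of boxes $\prod_j[y_j,1]$, with respect to a measure of total variation $O(\|G\|_V)$. For the first and last claims we may thus assume that $G$ is such an indicator. The first claim is then immediate.

The sum in the last claim equals $Q(G_ne_a)$, where $G_n$ is the Fourier partial sum of $G$ over $|k|\le n$. In one variable, the partial sums of order $R$ of the indicator of an interval are uniformly bounded. At distance $d$ modulo one from the endpoints, their error is $O(1/(Rd))$. Each coordinate projection of $T$ is equispaced, so $Q|G-G_n|\lesssim n^{-1}\log n$.

The second claim follows from the Leibniz rule. Indeed, for disjoint $\mathfrak v$ and $\mathfrak w$,

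$$
\int|\partial_{\mathfrak v}u\,\partial_{\mathfrak w}G|\le\int\sup_{x_{-\mathfrak v}}|\partial_{\mathfrak v}u|\,\mathrm dx_{\mathfrak v}\int\sup_{x_{-\mathfrak w}}|\partial_{\mathfrak w}G|\,\mathrm dx_{\mathfrak w}\lesssim\|u\|_V\|G\|_V.\qquad\square
$$

## 3 Theoretical Results

### 3.1 Functions That Vanish on a Lattice

We begin with an upper bound, which also controls the remainder terms below. Related uniform bounds in periodic spaces can be found in [1, 11].

**Proposition 1.** *Every $u\in\mathcal N$ satisfies $Iu\lessapprox\rho^{-1}\|u\|$ and $\|u\|_\infty\lessapprox\rho^{-1/2}\|u\|$. Consequently, for smooth $f$,*

$$
\|\Pi f\|\lessapprox\rho^{-1/2},\qquad\|\Pi f\|_\infty\lessapprox\rho^{-1},\qquad E_\Delta(f)\lessapprox\rho^{-3/2}.\tag{6}
$$

*Proof.* The bound on $Iu$ follows from Lemma 1 with $a=0$ and from (3). Once the uniform bound is proved, (6) follows because $\|\Pi f\|^2=\langle f,\Pi f\rangle\lesssim\|\Pi f\|_\infty$ by (4).

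Expand $u=\sum_{k\in\mathbb N_0^s}\hat u_kC_k$, where the $C_k$ are the $L_2$-normalized products of the functions $\cos(\pi k_jx_j)$. Then $\|u\|^2\asymp\sum r(k)^2|\hat u_k|^2$ (see [4]), and we normalize this sum to one. Put

$$
\mu_{k\ell}=|(Q-I)(C_kC_\ell)|,\qquad\mathcal A=\{k\in\mathbb N_0^s:r(k)\le\rho\}.
$$

Since $Q(uC_k)=0$, we have $|\hat u_k|\le\sum_\ell\mu_{k\ell}|\hat u_\ell|$. We claim that

$$
\Lambda:=1+\sup_\ell\sum_{k\in\mathcal A}\mu_{k\ell}\lessapprox1,\qquad\sum_{k,\ell\in\mathcal A}\frac{\mu_{k\ell}}{r(k)r(\ell)}\lessapprox\frac1\rho.\tag{7}
$$

The product $C_kC_\ell$ is a bounded combination of functions $e_{m/2}$ with $m=k'+\ell'$, where $k'$ and $\ell'$ arise from $k$ and $\ell$ by sign changes. Write $m=2a+m_0$ with $m_0\in\{0,1\}^s$. Lemma 1 with $G=e_{m_0/2}$ gives

$$
Qe_{m/2}\lessapprox\frac1n+\sum_{p\equiv a,\ |p|\le n}\frac1{r(p)} .
$$

As $k$ runs through $\mathcal A$, the vector $a$ runs with bounded multiplicity through $\tilde O(1)$ boxes of volume $O(\rho)$. By (2), each $p$ is counted $\tilde O(1)$ times. Since $\#\mathcal A\lessapprox n$, the first bound in (7) follows.

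If $k,\ell\in\mathcal A$, then $|a|\le n$, and the term of Lemma 1 with frequency $a$ equals $Ie_{m/2}$. Therefore

$$
(Q-I)e_{m/2}\lessapprox\frac1n+\sum_{h\in L,\ 0<|h|\le2n}\frac1{r(m+2h)} .
$$

The second bound in (7) now follows from (3) and two applications of the elementary inequality $\sum_{|k|\le n}\frac1{r(k)r(k+p)}\lessapprox\frac1{r(p)}$.

Fix $q\in(0,1)$ and put $t=(2\Lambda)^{-1/q}$. Then

$$
X:=\sum_{k\in\mathcal A}|\hat u_k|^{1+q}\le\sum_{k\in\mathcal A}\sum_\ell\mu_{k\ell}|\hat u_k|^q|\hat u_\ell| .
$$

As $|\hat u_k|\le1$, the terms with $\ell\notin\mathcal A$ contribute at most $\Lambda\sum_{\ell\notin\mathcal A}|\hat u_\ell|$, which is $\tilde O(\rho^{-1/2})$ by the Cauchy–Schwarz inequality. The terms with $\ell\in\mathcal A$ and $|\hat u_k|\le t|\hat u_\ell|$ contribute at most $t^q\Lambda X=X/2$. In the remaining terms $|\hat u_\ell|\le t^{-1/2}|\hat u_k\hat u_\ell|^{1/2}$, so they contribute at most

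$$
t^{-1/2}\Big(\sum_{k,\ell\in\mathcal A}\mu_{k\ell}\,r(k)|\hat u_k|\,r(\ell)|\hat u_\ell|\Big)^{1/2}\Big(\sum_{k,\ell\in\mathcal A}\frac{\mu_{k\ell}}{r(k)r(\ell)}\Big)^{1/2}\lessapprox\rho^{-1/2}.
$$

Here the first sum is at most $\Lambda$ by Schur's test. Thus $X\lessapprox\rho^{-1/2}$ for each fixed $q$. Finally, $\sum_{\mathcal A}|\hat u_k|\le n^{2q}X+n^{-2}\#\mathcal A$, and $q$ is arbitrary. $\square$

The quantity $\|\Pi f\|$ is the distance $\operatorname{dist}_{\mathcal H}(f,V_T)$ whose decay is asked about in [5, Remark 2].

### 3.2 The Leading Term in Dimension Two

Let $s=2$. The leading term depends on $f$ only through the jumps of its normal derivatives across opposite edges,

$$
J_1(y)=\partial_1f(1,y)-\partial_1f(0,y),\qquad J_2(y)=\partial_2f(y,1)-\partial_2f(y,0).
$$

Write $\gamma_1,\gamma_2,\gamma_{12}$ for the coordinate weights and put $\lambda_j=(\gamma_{12}/\gamma_j)^{1/2}$. For $h_1h_2\ne0$ define

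$$
M(J,\kappa)=\int_0^1J'(y)\,\frac{\cosh(\kappa(y-\frac12))}{\cosh(\kappa/2)}\,\mathrm dy,\qquad
\Theta_f(h)=\frac{M(J_1,\lambda_2h_2/h_1)}{8\pi^3h_1^2h_2}+\frac{M(J_2,\lambda_1h_1/h_2)}{8\pi^3h_1h_2^2}.
$$

The function $\Theta_f$ is odd and homogeneous of degree $-3$. Since $M(J_j,\kappa)\lesssim\min(1,1/|\kappa|)$, each of its two summands is $O(1/(r(h)|h|))$ at integer points.

**Theorem 1.** *Let $s=2$ and let $f$ be smooth. For every lattice and every shift,*

$$
E_\Delta(f)=\sum_{h\in L,\ h_1h_2\ne0}\Theta_f(h)\sin(2\pi h\cdot\Delta)+\tilde O(\rho^{-7/4}).
$$

*Proof.* Put $u=\Pi f$ and $R=\lfloor\rho^{3/4}\rfloor$. We evaluate (5), using (6) throughout.

*Step 1: multilinear and periodic terms.* For $\Phi=B_{\mathfrak w}\ne1$ we have $Q\Phi\lessapprox1/\rho$ by Lemma 1, and $d_\Phi\lessapprox1/\rho$ by (4). A term with $\Phi=e_h$ vanishes unless $h\in L$. In that case $e_h-c_h\in\mathcal N$, so

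$$
\langle u,e_h\rangle=\langle f,e_h-c_h\rangle+\bar c_hIu=O(1)
$$

by (4), and $d_\Phi\lesssim r(h)^{-2}$. By (3), all these terms together contribute $\tilde O(\rho^{-2})$.

There remain the functions $\Phi_m=e_m(x_1)B(x_2)$ with $m\ne0$, and those with the variables exchanged. We show that the former produce the first summand of $\Theta_f$. The latter then produce the second by symmetry.

*Step 2: truncation.* The function $U=\sum_{m\ne0}d_{\Phi_m}e_m$ is obtained from $u(\cdot,1)-u(\cdot,0)$ by removing its components along $1$ and $B$. Hence $\|U\|_\infty\lesssim\|u\|_\infty\lessapprox1/\rho$. The contribution of the $\Phi_m$ to (5) is $-Q(U(x_1)B(x_2))$.

Replace $B$ by its Fourier partial sum $-\sum_{0<|l|\le R}e_l/(2\pi il)$. As in Lemma 1, the mean absolute error of this replacement on $T$ is $\tilde O(1/R)$. Since $\|\Phi_m\|^2=(2\pi m)^2/\gamma_{12}$, the contribution equals

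$$
\sum_{h\in L,\ h_1\ne0,\ 0<|h_2|\le R}\frac{\gamma_{12}\,c_h\,\langle u,\Phi_{h_1}\rangle}{8\pi^3i\,h_1^2h_2}+\tilde O\Big(\frac1{\rho R}\Big).\tag{8}
$$

Consider the terms with $|h_1|>R$. The function $\Phi_{h_1}-c_he_{-h_2}(x_2)B(x_2)$ is bounded by one and lies in $\mathcal N$. Let $u_2=\int u\,\mathrm dx_1$. By (4),

$$
\langle u,\Phi_{h_1}\rangle\lesssim1+|h_2|\,y_{h_2},\qquad y_l:=\Big|\int u_2'e_l\Big|+\Big|\int u_2'Be_l\Big|,
$$

and $\sum_ly_l^2\lesssim\|u\|^2$ by Bessel's inequality. The constant term contributes $\tilde O(1/(\rho R))$ to (8), by (3).

A dyadic range $|h_1|\asymp A\ge R$ contains $O(AR/\rho)$ of the vectors $h$, and each value of $h_2$ occurs $O(1+A/n)$ times. The terms $y_{h_2}/h_1^2$ therefore sum to at most a constant times

$$
\sum_{A\ge R\text{ dyadic}}A^{-2}\Big(\frac{AR}\rho\Big)^{1/2}\Big(1+\frac An\Big)^{1/2}\|u\|\lesssim\frac{\|u\|}{R\sqrt\rho}\lessapprox\frac1{\rho R}.
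$$

We may thus restrict (8) to $0<|h_1|,|h_2|\le R$.

*Step 3: an approximate projection of $\Phi_{h_1}$.* For such an $h$ put $\kappa=\lambda_2|h_2/h_1|$ and

$$
\phi(y)=\frac{\sinh(\kappa(y-\frac12))}{\kappa\cosh(\kappa/2)},\qquad\chi=e_{-h_2}(x_2)\phi(x_2),\qquad g=e_{h_1}(x_1)\phi(x_2)-c_h\chi\in\mathcal N .
$$

The envelope $\phi$ satisfies

$$
\phi''=\kappa^2\phi,\quad\phi'(0)=\phi'(1)=1,\quad\int\phi=0,\quad\|\phi''\|_{L_1}\le2,\quad\|\phi\|_\infty+\|\phi\|_V\lesssim\min(1,|h_1/h_2|).
$$

We have $\Phi_{h_1}-g=e_{h_1}(x_1)(B-\phi)(x_2)+c_h\chi$. Only the term $\mathfrak u=\{1,2\}$ enters the inner product of $u$ with the first summand. Integrate it by parts in $x_2$, where $(B-\phi)'$ vanishes at both endpoints, and then in $x_1$. This gives

$$
\langle u,e_{h_1}(x_1)(B-\phi)(x_2)\rangle=\frac{(2\pi h_1\kappa)^2}{\gamma_{12}}\,I(u\phi\,e_{(-h_1,0)})+O(|h_1|\,\|u\|_\infty).
$$

Likewise $\langle u,\chi\rangle=Iu\,\overline{I\chi}+\gamma_2^{-1}\int u_2'\bar\chi'$. Integrate by parts, and use

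$$
\bar\chi''=e_{h_2}\cdot\big(-(2\pi h_2)^2\phi+4\pi ih_2\phi'+\phi''\big)
$$

together with the bounds on $\phi$. This gives

$$
\langle u,\chi\rangle=\frac{(2\pi h_2)^2}{\gamma_2}\,I(u\phi\,e_{(0,h_2)})+O(|h_1|\,\|u\|_\infty).
$$

By the choice of $\kappa$, the two prefactors are equal. Hence

$$
\langle u,\Phi_{h_1}-g\rangle=\frac{(2\pi h_2)^2}{\gamma_2}\Big[I(u\phi\,e_{(-h_1,0)})+\bar c_h\,I(u\phi\,e_{(0,h_2)})\Big]+O(|h_1|\,\|u\|_\infty).\tag{9}
$$

The bracket consists of two terms of the expansion of $Q(u\phi\,e_{(-h_1,0)})=0$ in Lemma 1. It is therefore $\tilde O\big(\|u\|\,|h_1/h_2|\,(n^{-1}+\sigma_h)\big)$, where $\sigma_h$ is the sum of $1/r(k)$ over all $k\equiv(-h_1,0)$ with $|k|\le n$ other than $(-h_1,0)$ and $(0,h_2)$.

*Step 4: summing the errors.* The last term of (9) contributes $O(\|u\|_\infty\sum_h1/r(h))=\tilde O(\rho^{-2})$ to (8). The bracket contributes

$$
\tilde O\Big(\|u\|\sum_h\frac{n^{-1}+\sigma_h}{|h_1|}\Big).\tag{10}
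$$

Here $\sum_h1/|h_1|\le R\sum_h1/r(h)\lessapprox R/\rho$.

To treat $\sigma_h$, we count the pairs $(h,k)$ with $|h_1|\asymp A$ and $\max(1,|k_j|)\asymp K_j$. The three vectors

$$
h,\qquad h'=(k_1+h_1,k_2),\qquad h''=(k_1,k_2-h_2)
$$

lie in $L\setminus\{0\}$, and any two of them determine $(h,k)$. They lie in boxes centered at the origin of sizes comparable to

$$
A\times R,\qquad\max(K_1,A)\times K_2,\qquad K_1\times\max(K_2,R).
$$

Count the pairs $(h,h')$ if $K_1\ge A$, the pairs $(h,h'')$ if $K_2\ge R$, and the pairs $(h',h'')$ otherwise. In each case (2) gives $O(ARK_1K_2/\rho^2)$ pairs. Thus $\sum_h\sigma_h/|h_1|\lessapprox R/\rho^2$, and (10) is $\tilde O(R\rho^{-5/2})$.

*Step 5: the main term.* We may now replace $\langle u,\Phi_{h_1}\rangle$ in (8) by $\langle u,g\rangle=\langle f,g\rangle$. Put $f_2=\int f\,\mathrm dx_1$. Integrating by parts twice, in $x_1$ and in $x_2$ respectively, gives

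$$
\begin{aligned}
\langle f,e_{h_1}(x_1)\phi(x_2)\rangle&=\gamma_{12}^{-1}\int_0^1J_1'\phi'+O(\|\phi'\|_{L_1}/|h_1|)=\gamma_{12}^{-1}M(J_1,\kappa)+O(1/|h_2|),\\
\langle f,\chi\rangle&=\gamma_2^{-1}\big(f_2'(0)+f_2'(1)\big)\phi(1)+O(1/|h_2|).
\end{aligned}
$$

The error terms contribute $O(\sum_hr(h)^{-2})=\tilde O(\rho^{-2})$ to (8). The main part of $\langle f,\chi\rangle$ is even in $h$ and enters (8) with the odd factor $c_h\bar c_h/(h_1^2h_2)$, so it cancels between $h$ and $-h$. Pairing $h$ with $-h$ in what is left gives

$$
\sum_{h\in L,\ 0<|h_1|,|h_2|\le R}\frac{M(J_1,\kappa)}{8\pi^3h_1^2h_2}\sin(2\pi h\cdot\Delta).
$$

By (3), removing the restriction $|h|\le R$ costs $\tilde O(1/(\rho R))$. The total error is $\tilde O(\rho^{-1}R^{-1}+R\rho^{-5/2})=\tilde O(\rho^{-7/4})$. $\square$

**Definition 2.** A smooth function on $[0,1]^2$ is *balanced* if $J_j(y)=J_j(1-y)$ for $j=1,2$ and all $y$. Otherwise it is *unbalanced*.

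The balanced functions form a subspace of infinite codimension.

**Corollary 1.** *Let $s=2$, let $f$ be smooth, and let $\varepsilon>0$.*

*(a) Along a good sequence, $|E_0(f)|\le n^{-7/4+o(1)}$. If $f$ is balanced, this bound holds uniformly for all shifts.*

*(b) Along a good sequence, if $f$ is unbalanced, then $\operatorname{rms}(f)$ and $\operatorname{sd}(f)$ are both $n^{-3/2+o(1)}$.*

*(c) There is $c>0$ such that $\operatorname{sd}(x_1^2x_2)\ge cn^{-3/2}$ whenever $\rho\ge n^{6/7+\varepsilon}$ and $n\ge n_0(\varepsilon)$.*

*(d) Every lattice satisfies $\max\{\operatorname{rms}(1),\operatorname{rms}(x_1^2x_2)\}\ge c_\varepsilon n^{-12/7-\varepsilon}$ with $c_\varepsilon>0$.*

*Proof.* (a) The sines vanish at $\Delta=0$. If $f$ is balanced, then $J_1'$ and $J_2'$ are odd about $1/2$, so $\Theta_f=0$.

(b) The upper bound is (6). Theorem 1 and Parseval's identity give

$$
\operatorname{sd}(f)=\Big(\sum_{h\in L,\ h_1h_2\ne0}\Theta_f(h)^2\Big)^{1/2}+\tilde O(\rho^{-7/4}).\tag{11}
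$$

Suppose that $\Theta_f(h)=0$ for all real $h$ with $h_1h_2\ne0$. Its two summands have opposite parity in $h_1$, so both vanish. Expanding $\cosh$ in powers of $\kappa$ shows that all even moments of $J_1'$ and $J_2'$ about $1/2$ vanish. Then $f$ is balanced, contrary to the assumption.

By continuity and homogeneity, $|\Theta_f(h)|$ is therefore at least a constant times $|h|^{-3}$ on some open cone. The lattice $L$ has determinant $n$ and minimal distance at least $\sqrt\rho$, so its covering radius is $O(n/\sqrt\rho)$. Hence the cone contains a point $h\in L$ with $|h|\lesssim n/\sqrt\rho=n^{1/2+o(1)}$, and (11) applies.

(c) Here $J_1(y)=2y$ and $J_2=0$, so

$$
\Theta_f(h)=\frac{\tanh\big(\lambda_2h_2/(2h_1)\big)}{2\pi^3\lambda_2h_1h_2^2}.
$$

This proves (1), and shows that $|\Theta_f(h)|$ is at least a constant times $|h|^{-3}$. By Minkowski's theorem there is $h\in L$ with $0<|h|\le\sqrt n$. Both its coordinates are nonzero because $\gcd(z_j,n)=1$. The remainder in (11) is $o(n^{-3/2})$.

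(d) Take $h\in L\setminus\{0\}$ with $r(h)=\rho$. The function $1-\bar c_he_h\in\mathcal N$ has integral one and norm $O(\rho)$. Thus $E_\Delta(1)=\|\Pi1\|^2\ge c\rho^{-2}$ for every shift. This proves the claim if $\rho\le n^{6/7+\varepsilon/2}$ or if $n$ is bounded. Otherwise use (c). $\square$

### 3.3 Higher Dimensions

For $s\ge3$ we do not compute the envelopes. We show instead that each dual vector $h$ contributes a term that depends on the shift only through $c_h$. Averaging over $\Delta_3,\dots,\Delta_s$ then reduces the problem to Theorem 1. First we check that the hypothesis on the lattice is typically satisfied.

**Lemma 2.** *For $s=2$, every good sequence is non-resonant. For $s\ge3$ there are sets $Z_n\subseteq(\mathbb Z_n^\times)^s$, of relative size tending to one, such that every sequence of generating vectors taken from the $Z_n$ is non-resonant.*

*Proof.* Put $X=n^{1/2+\eta}$. Suppose that $\rho\ge n^{1-\eta}$ and that $a\equiv b\equiv k$ are distinct, with $r(a),r(b),r(k)\le X$. We have

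$$
\rho\le r(a-b)\le\frac{2^s\,r(a)r(b)}{\prod_j\max(1,\min(|a_j|,|b_j|))},
$$

and similarly for the other two pairs. Hence $r(a),r(b),r(k)\ge2^{-s}n^{1/2-2\eta}$. Each of the three vectors thus has a coordinate of modulus at least $n^{4\eta}/2$, and in that coordinate the other two are $O(n^{3\eta})$. For large $n$ these three coordinates are distinct, which is impossible if $s=2$.

Now let $s\ge3$ and let $z$ be uniform on $(\mathbb Z_n^\times)^s$. Euler's function satisfies $n\lessapprox\varphi(n)$, and $\sum_{1\le d\le Y}\gcd(d,n^2)\lessapprox Y$ by the divisor bound. A vector $h$ with $h_j\ne0$ lies in $L$ with probability at most $\gcd(h_j,n)/\varphi(n)$. Therefore $\mathbb P(\rho\le n^{1-\varepsilon})\lessapprox n^{-\varepsilon}$.

Consider a triple of the above shape, and let $i$ and $j$ be the large coordinates of $b$ and $k$. The minor

$$
d=(b_i-a_i)(k_j-a_j)-(b_j-a_j)(k_i-a_i)
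$$

satisfies $0<|d|\lesssim|b_ik_j|$ for large $n$. By the Smith normal form, the congruences $a\equiv b\equiv k$ have at most $\gcd(d,n^2)$ solutions $(z_i,z_j)$ when the other components of $z$ are fixed.

Fix $i$, $j$ and all entries of the triple except $b_i$ and $k_j$. The conditions $r(b),r(k)\le X$ become $|b_i|\le Y_1$ and $|k_j|\le Y_2$. By the divisor bound each value of $d$ occurs $\tilde O(1)$ times, so the sum of $\gcd(d,n^2)$ over $b_i$ and $k_j$ is $\tilde O(Y_1Y_2)$. Summing over the remaining entries, we find that such a triple exists with probability $\tilde O(X^3/n^2)=o(1)$. To define $Z_n$, exclude both events and let $\varepsilon$ tend to zero slowly. $\square$

For $h\in L\setminus\{0\}$, let $\mathcal N_h\subseteq\mathcal N$ be the closure of $(e_h-c_h)\mathcal H$, and let $\Pi_h$ be the orthogonal projection onto it. This projection depends on $\Delta$ only through $c_h$. It does so measurably, being the strong limit of the projections onto $(e_h-c_h)$ times the polynomials of bounded degree. Put $\delta=\eta/(80s)$.

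**Lemma 3.** *Along a non-resonant sequence, let $a\equiv b$ be distinct vectors with disjoint supports and $r(a),r(b)\le n^{1/2+\eta/2}$. Put $h=a-b$ and $\Phi=\Phi_{a,\operatorname{supp}b}$. Then $\|(\Pi-\Pi_h)\Phi\|\lesssim n^{-\delta}\|\Phi\|$.*

*Proof.* We construct an operator $X$ that is almost a contraction, whose adjoint almost fixes $\Phi$, and that maps $\mathcal N$ almost into $\mathcal N_h$. Let $n$ be large, put $\theta=n^{-4\delta}$, and normalize $\|\Phi\|=1$.

*Step 1: one variable.* Fix $\omega\in C_c^\infty(0,1)$ with $\omega\ge0$ and $\int\omega=1$. For $0<\tau\le\theta$ and $m\in\mathbb Z$ define

$$
S_mg(x)=\int_0^1g(x+\tau(y-x))\,e^{2\pi im\tau(x-y)}\omega(y)\,\mathrm dy=\int_0^1e_m(x-y)W(x,y)g(y)\,\mathrm dy,
$$

where $W(x,y)=\tau^{-1}\omega(x+(y-x)/\tau)$. Then $S_me_m=e_m$, the norm of $S_m$ on $L_2$ is at most $(1-\tau)^{-1/2}$, and

$$
(S_mg)'=(1-\tau)S_m(g')+2\pi im\tau\,S_mg.\tag{12}
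$$

Call $m$ *slow* if $|m|\tau\le\theta$, and *fast* if $|m|\tau^2\ge1/\theta$.

If $m$ is slow, then both $S_mg-g$ and the last term of (12) have $L_2$ norm $O(\theta\|g\|_{H^1})$.

If $m$ is fast, integration by parts in $y$ gives $2\pi im\tau S_mg=\tau S_m(g')+\tilde S_mg$, where $\tilde S_m$ is defined with $\omega'$ in place of $\omega$. Hence $\|S_mg\|_{L_2}\lesssim\theta\|g\|_{H^1}$. The same argument applies to $\tilde S_mg$, so the last term of (12) again has $L_2$ norm $O(\theta\|g\|_{H^1})$.

Identify $H^1(0,1)$ with $\mathbb C\oplus L_2$ through $g\mapsto(\int g,g')$. We have shown that, in operator norm, $S_m$ is within $O(\theta)$ of

$$
\hat S_m=1\oplus S_m\quad(m\text{ slow}),\qquad\hat S_m=0\oplus S_m\quad(m\text{ fast}).
$$

The supremum of $W$ and its variation in either variable are $O(1/\tau)$. One integration by parts therefore bounds the kernels of $S_m^*S_0$ and $S_mS_0^*$ by $O(\tau^{-2}/|m|)$. For fast $m$ it follows that

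$$
\|\hat S_m^*\hat S_0\|+\|\hat S_m\hat S_0^*\|\lesssim\theta.\tag{13}
$$

*Step 2: tensor products.* In coordinate $j$, take $\tau_j=\theta$ if $|h_j|\ge\theta^{-3}$, and $\tau_j=\theta^4$ otherwise. Then every $a_j$ and every $b_j$ is slow or fast. Since $r(h)\ge\rho$, in at least one coordinate one of them is fast and the other is zero.

Let $S_a,S_b,\hat S_a,\hat S_b$ be the corresponding tensor products, and put $X=S_a+S_b$. The identification above turns $\mathcal H$ into $\bigoplus_{\mathfrak u}L_2([0,1]^{\mathfrak u})$ with block weights $\gamma_{\mathfrak u}^{-1}$. The operators $\hat S_a$ and $\hat S_b$ are block diagonal, so their norms and adjoints do not depend on these weights. Consequently

$$
\|X-\hat S_a-\hat S_b\|\lesssim\theta,\qquad\|\hat S_a\|,\|\hat S_b\|\le1+O(\theta),\qquad\|\hat S_a^*\hat S_b\|+\|\hat S_a\hat S_b^*\|\lesssim\theta,
$$

where the last bound comes from (13).

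The positive operator $P=\hat S_a^*\hat S_a+\hat S_b^*\hat S_b$ thus satisfies $X^*X=P+O(\theta)$ and $P^2\le(1+O(\theta))P+O(\theta)$. It follows that $\|X\|\le1+O(\theta)$. Checking each tensor factor shows that $\hat S_a\Phi=\Phi$. Hence

$$
\langle X\Phi,\Phi\rangle=1+\langle\hat S_b\Phi,\hat S_a\Phi\rangle+O(\theta)=1+O(\theta).
$$

Together with the bound on $\|X\|$, this yields $\|X^*\Phi-\Phi\|\lesssim\theta^{1/2}$.

*Step 3: the image of $\mathcal N$.* Let $v=\Pi\Phi$, so that $\|v\|\le1$. Write $S_av=e_a\phi_a$ and $S_bv=e_b\phi_b$. With $W_x$ denoting the product of the kernels $W(x_j,\cdot)$, we have $\phi_a(x)=I(vW_xe_{-a})$ and $\phi_b(x)=I(vW_xe_{-b})$.

Apply Lemma 1 to $Q(v\,(\partial_{\mathfrak u}W_x)\,e_{-a})=0$, where the derivative is taken in $x$ and $\|\partial_{\mathfrak u}W_x\|_V\lesssim\theta^{-8s}$. The frequencies $-a$ and $-b$ together give $\partial_{\mathfrak u}\zeta(x)$, where $\zeta=\phi_a+\bar c_h\phi_b$. By non-resonance, all other frequencies $k$ in the coset have $r(k)>n^{1/2+\eta}$. So (3) gives $\|\zeta\|\lessapprox\theta^{-8s}n^{-1/2-\eta}$, and

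$$
\|e_b\zeta\|\lesssim r(b)\|\zeta\|\lessapprox n^{-\eta/10},\qquad\text{whence}\quad\|e_b\zeta\|\lesssim\theta .
$$

The function $g=(e_a-c_he_b)\phi_a=Xv-c_he_b\zeta$ lies in $\mathcal N_h$. By Step 2,

$$
\|g\|^2\le\|v\|^2+O(\theta),\qquad\langle g,v\rangle=\langle g,\Phi\rangle=\langle v,X^*\Phi\rangle+O(\theta)=\|v\|^2+O(\theta^{1/2}).
$$

Therefore $\|(\Pi-\Pi_h)\Phi\|=\operatorname{dist}(v,\mathcal N_h)\le\|v-g\|\lesssim\theta^{1/4}=n^{-\delta}$. $\square$

A *bivariate marginal* of $f$ is obtained by integrating out all but two variables.

**Theorem 2.** *Let $s\ge2$, and let $f$ be smooth with an unbalanced bivariate marginal. Along every non-resonant sequence of lattices,*

$$
\operatorname{rms}(f)=n^{-3/2+o(1)},\qquad\operatorname{sd}(f)=n^{-3/2+o(1)}.
$$

*For $f=x_1^2x_2$ we have $\operatorname{sd}(f)\ge cn^{-3/2}$ for large $n$, with $c>0$.*

*Proof.* The upper bound is (6). For the lower bound put $u=\Pi f$, so that $\|u\|\lessapprox n^{-1/2}$ and $\|u\|_\infty\lessapprox n^{-1}$. The coefficients of $\Phi=\Phi_{a,\mathfrak w}$ in (5) satisfy

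$$
d_\Phi\lessapprox n^{-1},\qquad\sum_\Phi r(a)^2|d_\Phi|^2\lessapprox n^{-1}.\tag{14}
$$

Splitting at $r(a)=n^{1/3}$ gives $\sum_\Phi|d_\Phi|\lessapprox n^{-2/3}$. Apply Lemma 1 with $G=B_{\mathfrak w}$ to each $Q\Phi$ in (5). We obtain

$$
E_\Delta(f)=-\sum_{(a,b)}\frac{c_h\,d_\Phi}{\prod_{j\in\operatorname{supp}b}2\pi ib_j}+\tilde O(n^{-5/3}).\tag{15}
$$

The sum runs over distinct $a\equiv b$ with disjoint supports and $|b|\le n$, and $h=a-b$ and $\Phi=\Phi_{a,\operatorname{supp}b}$. Note that $r(h)=r(a)r(b)$, and that each $h$ arises from at most $2^s$ pairs.

Consider a dyadic block $r(a)\asymp A$, $r(b)\asymp A'$. By (2) it contains $\tilde O((\log2A)^sAA'/n)$ pairs, and each $a$ occurs $\tilde O(1+A'/n)$ times. Use either the first bound in (14), or the second bound with the Cauchy–Schwarz inequality. The absolute sum of the block is then

$$
\lessapprox(\log2A)^s\min\Big\{\frac A{n^2},\ \frac1{n\sqrt{AA'}}+\frac1{n^{3/2}\sqrt A}\Big\}.
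$$

At a total cost of $\tilde O(n^{-3/2-\delta})$, we may therefore restrict (15) to the set $\mathcal P$ of pairs with

$$
r(a)>n^{1/2-\delta},\qquad r(a)r(b)\le n^{1+2\delta}.
$$

Every pair in $\mathcal P$ has $r(b)\le n^{1/2+3\delta}$. If also $r(a)\le n^{1/2+4\delta}$, then Lemma 3 applies. Otherwise $r(b)\le n^{-\delta}r(a)$, and $\Phi$ is within $O(r(b))$ of the function $(e_a-c_he_b)B_{\operatorname{supp}b}\in\mathcal N_h$. In both cases $\|(\Pi-\Pi_h)\Phi\|\lesssim n^{-\delta}\|\Phi\|$, and so

$$
\langle u,\Phi\rangle=\langle u,\Pi\Phi\rangle=\langle f,\Pi_h\Phi\rangle+\tilde O(n^{-1/2-\delta}\|\Phi\|).
$$

In (15) these errors add up to $\tilde O(n^{-1/2-\delta}\sum_{\mathcal P}1/r(h))$. By (3), we conclude that

$$
E_\Delta(f)=-\sum_{(a,b)\in\mathcal P}\frac{c_h\,\langle f,\Pi_h\Phi\rangle}{\|\Phi\|^2\prod_{j\in\operatorname{supp}b}2\pi ib_j}+\tilde O(n^{-3/2-\delta}).\tag{16}
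$$

Each term of this sum depends on $\Delta$ only through $c_h$.

We may assume that the unbalanced marginal is $\bar f=\int f\,\mathrm dx_3\cdots\mathrm dx_s$. Let $E^{(2)}$ denote the error of kernel cubature on the two-dimensional lattice generated by $(z_1,z_2)$, with coordinate weights $\gamma_{\mathfrak u}$, $\mathfrak u\subseteq\{1,2\}$. Its dual lattice consists of the vectors of $L$ supported in $\{1,2\}$. Hence these lattices form a good sequence, and the derivation of (16) applies to them with the same $\eta$ and $\delta$.

The map $g\mapsto\int g\,\mathrm dx_3\cdots\mathrm dx_s$ is an orthogonal projection in $\mathcal H$. If $h$ is supported in $\{1,2\}$, this projection maps $\mathcal N_h$ into itself, with image the two-dimensional version of $\mathcal N_h$, and so it commutes with $\Pi_h$. The terms of (16) with such $h$ are therefore exactly the terms of the expansion (16) for $E^{(2)}(\bar f)$. Every other term becomes a constant when it is integrated over $\Delta_3,\dots,\Delta_s$. Thus

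$$
\int E_\Delta(f)\,\mathrm d\Delta_3\cdots\mathrm d\Delta_s=E^{(2)}_{(\Delta_1,\Delta_2)}(\bar f)+\text{const}+\tilde O(n^{-3/2-\delta}).
$$

Conditional expectation does not increase the variance. The lower bounds now follow from Corollary 1(b) and (c). $\square$

**Remark 1.** Since the lower bound holds for the standard deviation, averaging over a fixed number of independent shifts, as is done in [5], does not change the rate.

## 4 Application to PDE Uncertainty Quantification

We turn to the test problem of [5, Section 4.2]. Let $\Omega=(0,1)^2$ and $y\in[-\frac12,\frac12]^s$, and put

$$
\alpha(\xi,y)=\frac12+\sum_{j=1}^sy_j\psi_j(\xi),\qquad\psi_j(\xi)=\frac{\sin(j\pi\xi_1)\sin(j\pi\xi_2)}{2j^2}.
$$

Then $\alpha\ge\alpha_0:=\frac12-\frac{\pi^2}{24}>0$. Let $p(\cdot,y)\in H_0^1(\Omega)$ solve $-\nabla\cdot(\alpha\nabla p)=\xi_1$. The integrand is $F(y)=\int_\Omega p(\xi,y)\,\mathrm d\xi$. It is analytic on the parameter cube, which we identify with $D$ by translation.

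**Corollary 2.** *For every $s\ge2$, all positive coordinate weights and every non-resonant sequence of lattices, $\operatorname{rms}(F)=n^{-3/2+o(1)}$. For $s=2$ this holds for every good sequence, and the unshifted lattices have error at most $n^{-7/4+o(1)}$.*

*Proof.* By Theorem 2, Lemma 2 and Corollary 1(a), it suffices to show that the marginal of $F$ in $(y_1,y_2)$ is unbalanced. We prove that

$$
J(y_1)=\int\big[\partial_2F\big]_{y_2=-1/2}^{y_2=1/2}\,\mathrm dy_3\cdots\mathrm dy_s
$$

is not an even function.

Let $v\in H_0^1(\Omega)$ solve $-\nabla\cdot(\alpha\nabla v)=1$. Both $\alpha$ and $v$ are invariant under $\xi\mapsto(1,1)-\xi$, so $F=\int_\Omega\xi_1v=\frac12\int_\Omega v$. Differentiating the weak formulation with respect to $y_2$ gives

$$
\partial_2F=-\frac12\int_\Omega\psi_2\,\nabla v\cdot\nabla v,\qquad\partial_2^2F=\int_\Omega\alpha\,|\nabla\partial_2v|^2\ge0.\tag{17}
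$$

Since $\psi_1\ge0$, we have $\operatorname{Re}\alpha\ge\alpha_0$ for all complex $y_1$ with $\operatorname{Re}y_1>-\frac12$. By the Lax–Milgram theorem and the first formula in (17), $J$ extends to a bounded holomorphic function on this half-plane.

Let $y_1\to+\infty$ along the real axis. The identity $\int\alpha|\nabla v|^2=\int v$ shows that $\int\psi_1|\nabla v|^2\to0$. As $\psi_1>0$ in $\Omega$, it follows that $v\to0$ weakly in $H_0^1(\Omega)$, and then strongly by the same identity. Hence $J(y_1)\to0$.

Suppose that $J$ is even. Then $J(y_1)$ and $J(-y_1)$ together define a bounded entire function, and Liouville's theorem gives $J=0$. By the second formula in (17), $J(0)=0$ forces $\partial_2v=0$ at $y=0$. This means that $\nabla\cdot(\psi_2\nabla v)=0$ in $\Omega$.

At $y=0$, however, $v$ is smooth in $\Omega$ and its Laplacian equals $-2$. At $\xi=(\frac14,\frac14)$ we have $\nabla\psi_2=0$ and $\psi_2\ne0$, so $\nabla\cdot(\psi_2\nabla v)=-2\psi_2\ne0$ there. This is a contradiction. $\square$

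**Remark 2.** The slopes reported in [5] were measured for $n\le2^{10}$, with a finite element discretization and particular generating vectors. Corollary 2 does not contradict those measurements. It shows that, for the exact solution and for typical generating vectors, such slopes cannot persist as $n\to\infty$.

## 5 Concluding Remarks

With the first-order Sobolev kernel and typical randomly shifted lattices in dimension $s\ge2$, neither analyticity of the integrand nor its being a polynomial guarantees a rate above $3/2$. In dimension two, the term responsible is explicit, and omitting the shift removes it.

Three questions remain open. First, we have not shown that the remainder in Theorem 1 is sharp. On good unshifted two-dimensional lattices, the best rate valid for all smooth integrands lies between $7/4$ and $2$, the upper limit coming from the constant function. Second, for $s\ge3$ we have not removed the non-resonance condition, nor verified it for the output of the component-by-component construction. Third, we do not know the exact rate for unshifted lattices when $s\ge3$.
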